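# Second-Order Coding Rates for Multistage Wyner–Ziv and Heegard–Berger Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the second-order rate region under squared error when one encoder serves any fixed number $K$ of decoders. Each decoder reads a prefix of the description and has a Gaussian-noise observation of the source that the encoder does not see. The source is either memoryless Gaussian, or a finite Markov chain with positive transition probabilities plus white Gaussian noise. We assume that the side information never worsens from stage to stage and that each stage needs a new layer of description. The last stage, and any stage followed by one with equally good side information, must operate at its minimum rate. For non-Gaussian sources the distortions must lie below an explicit threshold. The region is given by an optimized Gaussian probability, and the dispersion has a formula in which the standard deviations of the stages add. For the Gaussian source with physically degraded side information sampled from a smooth profile, the second-order rate grows as an explicit multiple of $\sqrt{K\log K}$.

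## I. Introduction

For a Gaussian source with Gaussian side information at the decoder, revealing the side information to the encoder does not lower the rate-distortion function [1]. Le, Tan and Motani [2] showed that, when both terminals have it, the dispersion is $1/2$ whatever its quality. They asked what happens when only the decoder has it, and they also considered sources with memory.

A main reason to encode without using the side information is that one description can then serve receivers holding different versions of the source. This is the setting of the Heegard–Berger problem [3] and of successive refinement for the Wyner–Ziv problem [4], [5]. The Gaussian first-order regions of these problems are classical. This paper finds their second-order regions, under the assumptions stated in the abstract, and extends the result to a class of non-Gaussian sources with memory.

### A. Related Works

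The dispersion of lossy source coding was found by Ingber and Kochman [6] and by Kostina and Verdú [7]. Successive refinement without side information was treated in [8], [9]. Watanabe, Kuzuoka and Tan [10] gave second-order achievability bounds for the Wyner–Ziv problem. Li and Li [11] improved them by adapting the code to the source type, and also gave an achievability bound for the Heegard–Berger problem.

Matching converses are recent. Zhou [12] solved the discrete memoryless Wyner–Ziv problem. Xu and Zhou solved the scalar Gaussian one (see [13, Lemma 66]), which answers the single-decoder question of [2]. Cao [13, Theorem 30] obtained a Gaussian formula with the same two-variable optimization and a source term of variance $1/2$. Our formula takes this form when one of two decoders has no side information. We claim neither that case nor the single-decoder Gaussian case as new.

To our knowledge, no exact second-order result was known for these problems with two or more informed decoders, or for Wyner–Ziv coding of a non-Gaussian source with memory.

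Our code combines source-dependent allocation [11], [12], sequential binning [14] and rejection sampling [15]. Reverse hypercontractivity was introduced into converse proofs by Liu, van Handel and Verdú [16]. Our use of the convexity of a log-likelihood is in the spirit of Eldan and Lee [17].

### B. Main Contributions

The results hold under assumptions (A1) and (A2) of Section II.

- We find the second-order region for the Gaussian source, with any fixed number of stages and any correlation among the side-information noises.
- We find the region for hidden Markov sources with a Gaussian component, including finite Gaussian mixtures with a common variance, at low distortion.
- We compute the dispersion. For the Gaussian source with smooth, physically degraded profiles, we also find the exact growth of the second-order rate in $K$.

The converse rests on a rigidity property of arbitrary codes. If the rate is within $O(1/\sqrt n)$ of optimal, then each successful decoder implicitly recovers, up to distance $n^{1/3}$, a vector determined by the source alone. These vectors have orthogonal increments to leading order, and they control the posterior self-information of the source to within $o(\sqrt n)$.

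### C. Paper Outline

Section II formulates the problem and Section III gives non-asymptotic bounds. Sections IV, V and VI treat the Gaussian source, hidden Markov sources and many stages. The remaining proofs are in Section VIII.

## II. Problem Formulation and Definitions

Logarithms are natural, $|\cdot|$ is the Euclidean norm, $Q$ is the standard Gaussian tail function, and $\mathbf 1$ is the all-ones vector.

The source is $X=V+W\in\mathbb R^n$. Here $W\sim\mathcal N(0,\Delta_0I)$, and $V$ is an independent stationary Markov chain on a finite subset of $\mathbb R$ with all transition probabilities positive. The choice $V=0$ gives the Gaussian memoryless source. Decoder $k\in\{1,\dots,K\}$ observes
$$S_k=t_kX+N_k. \tag{1}$$
The noises are independent of $X$, centered, jointly Gaussian and i.i.d. across coordinates, with $\mathsf{cov}(N_{k,i},N_{l,i})=\Gamma_{kl}$ and $\Gamma_{kk}=t_k$. Thus decoder $k$ sees $X$ in noise of variance $1/t_k$, and $t_k=0$ means that it has no side information.

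**Definition 1.** An $(M_1,\dots,M_K)$-code maps $X$ to messages $m_k\in\{1,\dots,M_k\}$. Decoder $k$ outputs $g_k(m^k,S_k)$, where $m^k=(m_1,\dots,m_k)$. It *succeeds* if $|X-g_k|^2\le nD_k$. The code succeeds if all decoders do.

Define
$$\Delta_k=\Big(\frac1{D_k}-t_k\Big)^{-1},\qquad d_j(t)=\frac{\Delta_j}{1+t\Delta_j},\qquad \mu_k=(t_{k+1}-t_k)\,d_k(t_{k+1}). \tag{2}$$
Then $d_k(t_k)=D_k$, so $\Delta_k$ is the quantization error that decoder $k$ can tolerate before using its side information. We assume

**(A1)** $\;0\le t_1\le\dots\le t_K$ and $\Delta_0>\Delta_1>\dots>\Delta_K>0$.

In particular $D_1<d_0(t_1)$. For $V=0$ this says only that the first stage has positive rate. Otherwise it is a low-distortion condition.

Let $h=\lim n^{-1}h(X|S_1)$, which exists by Lemma 3, and put
$$r_1=h-\tfrac12\log(2\pi eD_1),\qquad r_k=\tfrac12\log\frac{d_{k-1}(t_k)}{D_k}\ \ (k\ge2),\qquad R_k^*=\sum_{j\le k}r_j. \tag{3}$$
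For $V=0$, the $R_k^*$ are the minimum cumulative rates [5]. Fix rates $R_k\ge R_k^*$, and let $\mathcal T=\{k:R_k=R_k^*\}$. We assume

**(A2)** $\;K\in\mathcal T$, and $k\in\mathcal T$ whenever $t_k=t_{k+1}$.

Successive refinement at the minimum rates has $\mathcal T=\{1,\dots,K\}$. In the Heegard–Berger problem all decoders read one message. It corresponds to $t_1<\dots<t_K$ and $R_k=R_K^*$ for every $k$, so $\mathcal T=\{K\}$.

**Definition 2.** For $L\in\mathbb R^K$, let $P_n^*(L)$ be the supremum of the success probability over codes with $\log(M_1\cdots M_k)\le nR_k+\sqrt nL_k$ for all $k$. For $\epsilon\in(0,1)$, the *second-order region* $\mathcal L(\epsilon)$ is the closure of $\{L:\liminf_nP_n^*(L)\ge1-\epsilon\}$. The *second-order rate* is $L^*(\epsilon)=\inf\{u:u\mathbf 1\in\mathcal L(\epsilon)\}$. The *dispersion* is $\lim_{\epsilon\to0}(L^*(\epsilon)/Q^{-1}(\epsilon))^2$.

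The answer is expressed through a centered Gaussian variable $G$ of positive variance and a centered Gaussian array $(\zeta_{k,j})$. The indices are $1\le k\le K$ and $0\le j\le K$, with $j=0$ used only when $t_k=t_1$.

**Definition 3.** For $a,b\in\mathbb R^K$, let $\mathcal E(a,b)$ be the event that, for every $k$,
$$\zeta_{k,k}\le b_k,\qquad \zeta_{k,j-1}-\zeta_{k,k}\le a_j+\dots+a_k\quad\text{for all }j\le k\text{ with }t_j=t_k. \tag{4}$$
Define
$$c_k(a,b)=\sum_{j\le k}a_j+\sum_{j<k}\mu_jb_j+b_k, \tag{5}$$
$$\psi(L)=\sup\{\Pr[\mathcal E(a,b)]:c_k(a,b)\le L_k\ \text{for all }k\in\mathcal T\},\qquad \Psi(L)=\mathbb E\,\psi(L-G\mathbf 1). \tag{6}$$

The function $\Psi$ is nondecreasing, and along $\mathbf 1$ it is a Gaussian convolution of a bounded function. It is therefore continuous.

## III. Non-Asymptotic Bounds

We write $p$ for densities, with $p(S_k|\cdot)=1$ when $t_k=0$.

**Lemma 1 (Achievability).** Let $U_1\to\dots\to U_K\to X\to(S_1,\dots,S_K)$ be a Markov chain, and let $U_0$ be constant. Let the kernels $\tilde P_k(du_k|x,u_{k-1})$ have densities at most $H_k$ with respect to $P(du_k|u_{k-1})$. For every $\gamma>0$ there is a random $(M_1,\dots,M_K)$-code with the following properties. Given $X$, the encoder fails with probability at most $Ke^{-\gamma}$, and otherwise selects $U_1,\dots,U_K$ according to the kernels $\tilde P_k$. Given the source, the side information and this selection, decoder $k$ fails to find $U_k$ with probability at most
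$$2\sum_{j=1}^{k}\frac{p(S_k|U_{j-1})}{p(S_k|U_k)}\prod_{i=j}^k\frac{\lceil2\gamma H_i\rceil}{M_i}. \tag{7}$$

*Proof.* Grow a tree from the root $U_0$. Each node $u_{k-1}$ has $\lceil2\gamma H_k\rceil$ children, drawn independently from $P(du_k|u_{k-1})$. Each node at depth $k$ has an independent uniform label in $\{1,\dots,M_k\}$.

The encoder scans the children of its current node. It accepts a child with probability equal to the density of $\tilde P_k$ divided by $2H_k$, moves to the first accepted child, and sends that child's label. This gives the claims about the encoder. A rejected child has density at most $2$ with respect to its original law.

Decoder $k$ maximizes $p(S_k|u_k)$ over paths with the received labels. A path that first leaves the true one at depth $j$ has these labels with probability $\prod_{i=j}^kM_i^{-1}$. Its expected likelihood is at most $2p(S_k|U_{j-1})$. Markov's inequality and a union bound give (7). ∎

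For the converse, fix any code. Let $Y_t=tX+Z_t$, where $Z$ is an independent standard Brownian motion in $\mathbb R^n$. Then $(X,Y_{t_k})$ has the law of $(X,S_k)$. The posterior self-information $-\log p(x|m^k,Y_t=y)$ of the realized source vector $x$ equals
$$J_k(t,y)=-\log p(x)-\langle x,y\rangle+\frac t2|x|^2+\log\int_{\{x':\,m^k(x')=m^k(x)\}}e^{\langle x',y\rangle-t|x'|^2/2}p(x')\,dx'. \tag{8}$$
For $k=0$ the integral is over $\mathbb R^n$. The gradient of $J_k$ in $y$ is the posterior mean minus $x$, and its Hessian is the posterior covariance. Also write
$$\ell(g,D)=\frac n2\log(2\pi D)+\frac{|x-g|^2}{2D}.$$

Fix $k$, times $0\le s\le t<t'$, an estimate $g=g(m^k,Y_t)$, and $D>0$ with $tD<1$. Put $\tau=t'-t$. If the posterior at time $t$ were $\mathcal N(g,DI)$, then at time $t'$ it would be $\mathcal N(g^+,D^+I)$, where
$$g^+=\frac{g+D(Y_{t'}-Y_t)}{1+\tau D},\qquad D^+=\frac D{1+\tau D}.$$
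Define
$$\Lambda=J_k(t,Y_t)-J_k(t',Y_{t'})+\ell(g^+,D^+)-\ell(g,D). \tag{9}$$

With $\Delta=(1/D-t)^{-1}$, call $\hat U=(1+t\Delta)g-\Delta Y_t$ the *implied codeword*. The prior $\mathcal N(\hat U,\Delta I)$ would produce the posterior $\mathcal N(g,DI)$.

Finally, let $Y'$ be a fresh sample from the law of $Y_s$ given $Y_{t'}$. This Brownian-bridge law does not depend on $X$. If $X$ had the law $\mathcal N(u,\Delta I)$, we would have
$$\mathbb E[Y_{t'}|Y_t,Y']=\alpha u+\beta Y_t+\beta'Y',\qquad \alpha+\beta t+\beta's=t'. \tag{10}$$
The constants depend only on $(s,t,t',\Delta)$, and $\beta=\beta'$ when $s=t$. We have $\alpha>0$, because $Y_t$ and $Y'$ are conditionally independent observations of $Y_{t'}$ and neither is noiseless. Put $\xi=Y_{t'}-\alpha\hat U-\beta Y_t-\beta'Y'$.

**Lemma 2 (Converse).** Let $\kappa\ge\gamma\ge1$ and $j<k$, and let $d$ be a vector-valued function of $(m^k,Y_t,Y')$. There is a constant $C=C(s,t,t',D)$ such that each of the following statements fails with probability at most $2e^{-\gamma}$.

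- (a) $J_k(t,Y_t)\ge J_j(t,Y_t)-\log(M_{j+1}\cdots M_k)-\gamma$.
- (b) $J_k(t,Y_t)\le\ell(g,D)+\gamma$ and $J_k(t',Y_{t'})\le\ell(g^+,D^+)+\gamma$.
- (c) $\Lambda\le\gamma$ and $\mathbb E[e^\Lambda|X,Y_{t'}]\le e^\gamma$.
- (d) If $\Lambda\ge-\kappa$, then for all $v\in\mathbb R^n$,
$$J_k(t,Y_t+v)\ge J_k(t,Y_t)+\langle g-X,v\rangle-C(\sqrt\kappa|v|+|v|^2)-\gamma.$$
- (e) If $\Lambda\ge-\kappa$, then $|\langle\xi,d\rangle|\le C\sqrt\kappa\,|d|$.

*Proof.* Part (a) holds because $J_k-J_j=\log P(m^k|m^j,Y_t)$. Part (b) is Markov's inequality for the ratio of the Gaussian density to the posterior density. Note that $Y_t$ adds no information about $X$ once $(m^k,Y_{t'})$ is given.

Let $\Xi=Y_{t'}-Y_t$, and let $q$ be the density of $\mathcal N(\tau g,\tau(1+\tau D)I)$. Bayes' rule, applied to the true and to the Gaussian posterior, gives
$$e^\Lambda=\frac{q(\Xi)}{p(\Xi|m^k,Y_t)}.$$
Hence $\mathbb Ee^\Lambda\le1$, which proves (c).

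For (d), let $T=\{\Lambda\ge-\kappa\}$ and $\pi=\Pr[T|m^k,Y_t]$. The event $T\cap\{\pi<e^{-\gamma}\}$ has probability at most $e^{-\gamma}$, so suppose that $\pi\ge e^{-\gamma}$. Given $(m^k,Y_t)$ and $T$, the vector $\Xi$ has density at most $e^{2\kappa}q$. By Jensen's inequality and the Gaussian moment generating function, its mean $\bar\Xi$ satisfies $|\bar\Xi-\tau g|^2\le4\kappa\tau(1+\tau D)$. Since $\Xi$ is $\tau X$ plus independent $\mathcal N(0,\tau I)$ noise,
$$\mathbb E[e^{\langle X,v\rangle}|m^k,Y_t]=e^{-|v|^2/2\tau}\,\mathbb E[e^{\langle\Xi,v\rangle/\tau}|m^k,Y_t]\ge\pi\, e^{\langle\bar\Xi,v\rangle/\tau-|v|^2/2\tau}.$$
Together with (8), this proves (d).

For (e), modify the law of $(m^k,Y_t,Y_{t'},Y')$ by drawing $\Xi$ from $q$. On $T$, the true law is at most $e^\kappa$ times the modified law. Under the modified law, (10) shows that, given $(m^k,Y_t,Y')$, the vector $\xi$ is centered Gaussian with covariance a fixed multiple of $I$. A Gaussian tail bound proves (e). ∎

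## IV. Gaussian Memoryless Source

Let $V=0$ and $\Delta_0=\sigma^2$. Let $\mathsf{var}(G)=\frac12(1+t_1\sigma^2)^{-2}$ and
$$\mathsf{cov}(\zeta_{k,i},\zeta_{l,j})=\frac{\Gamma_{kl}\Delta_j\,(1+\Gamma_{kl}\Delta_i/2)}{(1+t_k\Delta_i)(1+t_l\Delta_j)},\qquad i\le j. \tag{11}$$

**Theorem 1.** For the Gaussian memoryless source, under (A1) and (A2),
$$\lim_{n\to\infty}P_n^*(L)=\Psi(L)\quad\text{for every }L\in\mathbb R^K.$$
Hence $\mathcal L(\epsilon)=\{L:\Psi(L)\ge1-\epsilon\}$.

This theorem is proved in Section VIII-C. To state the dispersion, let $\sigma_{A,k}$ and $\sigma_{B,k}$ be the standard deviations of $\zeta_{k,k-1}-\zeta_{k,k}$ and $\zeta_{k,k}$.

**Corollary 1.** Under the assumptions of Theorem 1, the dispersion equals
$$\mathsf V=\mathsf{var}(G)+\max_{k\in\mathcal T}\Big(\sum_{j\le k}\sigma_{A,j}+\sum_{j<k}\mu_j\sigma_{B,j}+\sigma_{B,k}\Big)^2. \tag{12}$$
More precisely, $\sqrt{\mathsf V}\,Q^{-1}(\epsilon)\le L^*(\epsilon)\le\sqrt{\mathsf V}\,Q^{-1}\big(\epsilon/(2K^2)\big)$.

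This corollary is proved in Section VIII-D. With $\varsigma(u)=\sqrt{u-u^2/2}$, equation (11) gives
$$\sigma_{A,k}=\varsigma\big(t_kd_{k-1}(t_k)-t_kD_k\big),\qquad \sigma_{B,k}=\varsigma(t_kD_k).$$

**Example 1.** Consider the Heegard–Berger problem with $\sigma^2=1$, $(t_1,t_2)=(1,3)$ and $(D_1,D_2)=(1/4,1/12)$. The minimum rate is $\log2$. All four standard deviations equal $\sqrt{7/32}$, while $\mu_1=1/3$ and $\mathsf{var}(G)=1/8$. The dispersion is
$$\frac18+\Big(\frac{10}3\Big)^2\frac7{32}=\frac{23}9.$$

### A. Remarks concerning Theorem 1

1. The variable $G$ is the fluctuation that the encoder can see. After seeing it, the encoder chooses a binning margin $a_k$ and a distortion margin $b_k$ for each layer. The converse shows that no code can reassign these margins according to the noise.

2. Suppose that all decoders share one side information and the encoder also knows it. Subtracting the conditional mean reduces the problem to $t_1=\dots=t_K=0$. At the minimum rates, $\Psi(L)=1-Q(\sqrt2\min_kL_k)$, in agreement with [2], [9]. The dispersion is then $1/2$ for every $K$.

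3. For the Heegard–Berger problem with $t_1<\dots<t_K$, assumption (A1) excludes only boundary cases. Put $p_0=1/\sigma^2$ and $p_k=1/D_k-t_k$, and suppose that these numbers are distinct. If $p_k<p_j=\max_{i<k}p_i$, decoder $k$ can be deleted without changing the limit. Indeed, in our code it recovers layer $j$ with vanishing error probability, since its side information is strictly better than that of decoder $j$ (for $j=0$ it needs no message). It then attains distortion $1/(p_j+t_k)+o(1)<D_k$.

## V. Hidden Markov Source

Now let $V$ be any chain allowed in Section II. Define
$$G_n(x)=\frac{\mathbb E[J_0(t_1,S_1)|X=x]-nh}{\sqrt n}.$$

**Lemma 3.**

- (a) The operator norm of $\mathsf{cov}(X|S_1=y)$ is bounded uniformly in $n$ and $y$.
- (b) The limit $h$ exists, and $G_n(X)$ converges in law to a centered Gaussian variable $G$ of positive variance.
- (c) There are constants $\bar D$ and $v_{kl}$, for $t_k=t_l=t_1$, such that, in probability,
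$$\frac1n\mathbb E[\operatorname{tr}\mathsf{cov}(X|S_1)\,|\,X]\to\bar D,\qquad \frac1n\mathsf{cov}\big(J_0(t_1,S_k),J_0(t_1,S_l)\,\big|\,X\big)\to v_{kl}. \tag{13}$$

This lemma is proved in Section VIII-A. Keep (11) for $1\le i\le j$, and set
$$\mathsf{cov}(\zeta_{k,0},\zeta_{l,0})=v_{kl},\qquad \mathsf{cov}(\zeta_{k,0},\zeta_{l,j})=\Gamma_{kl}\,d_j(t_l)\Big(1-t_1\bar D+\frac{\Gamma_{kl}\bar D}2\Big)\quad(j\ge1). \tag{14}$$

**Theorem 2.** For the source $X=V+W$, under (A1) and (A2), the conclusions of Theorem 1 and Corollary 1 hold with this $G$ and this array.

This theorem is proved in Sections VIII-C and VIII-D.

### A. Remarks concerning Theorem 2

1. The law of $V$ enters the second-order region only through $\mathsf{var}(G)$, the constants $v_{kl}$ and the minimum mean squared error $\bar D$. The variables $\zeta_{k,j}$ with $j\ge1$ have the same law as for the Gaussian source.

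2. With $K=1$, the theorem gives the second-order Wyner–Ziv rate of the hidden Markov source for $0<D_1<\Delta_0/(1+t_1\Delta_0)$.

## VI. Gaussian Source with Many Stages

Let $t(\cdot)$ and $\Delta(\cdot)$ be positive, continuously differentiable functions on $[0,1]$, with $t'\ge0$, $\Delta'<0$ and $\Delta(0)=\sigma^2$. For each $K$, take $t_k=t(k/K)$, $\Delta_k=\Delta(k/K)$ and $\Gamma_{kl}=\min(t_k,t_l)$, and any rates satisfying (A2). Denote the second-order rate by $L_K^*(\epsilon)$.

**Theorem 3.** For the Gaussian memoryless source with these parameters and every $\epsilon\in(0,1)$,
$$\lim_{K\to\infty}\frac{L_K^*(\epsilon)}{\sqrt{2K\log K}}=\mathcal I,\qquad \mathcal I=\int_0^1\frac{\sqrt{t(u)|\Delta'(u)|}}{1+t(u)\Delta(u)}\,du.$$

This theorem is proved in Section VIII-E.

### A. Remarks concerning Theorem 3

1. The blocklength tends to infinity before $K$ does.

2. When $t(\cdot)$ is strictly increasing, the theorem applies to a single message read by $K$ receivers. Its first-order rate stays bounded as $K$ grows, but its second-order rate does not.

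## VII. Conclusion

Under (A1) and (A2), layered quantization with binning is second-order optimal for any fixed number of decoders with Gaussian-noise side information, for both Gaussian and hidden Markov sources. Each layer needs its own margins, which is why standard deviations add in (12). We have not treated side information that worsens along the stages, ties $\Delta_k=\Delta_{k+1}$, or non-Gaussian sources above the distortion threshold.

## VIII. Appendix

We use the following facts about a standard Gaussian vector $Z$ in any dimension.

- **(F1)** [18] We have $\mathsf{var}\,F(Z)\le\mathbb E|\nabla F(Z)|^2$. Also, if $\Pr[Z\in A]\ge1/n$, then $Z$ lies within distance $O(\sqrt{\log n})$ of $A$ with probability $1-o(1)$.
- **(F2)** [19] If $(Z,Z')$ is a standard Gaussian pair with cross-covariance $\varrho I$, where $0\le\varrho<1$, then
$$\Pr[Z\in A,Z'\in B]\ge(\Pr[Z\in A]\Pr[Z'\in B])^{1/(1-\varrho)}.$$
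- **(F3)** [20, Theorem 2.2] If $F\in C^2$ and $F(Z)$ has a finite fourth moment, then the total variation distance between $F(Z)$ and the Gaussian variable with the same mean and variance is at most
$$2\sqrt5\,(\mathbb E|\nabla F|^4)^{1/4}(\mathbb E\|\nabla^2F\|_{\rm op}^4)^{1/4}/\mathsf{var}\,F.$$

### A. Proof of Lemma 3

Both $X$ and $S_1$ are memoryless observations of $V$. Given any such observations, $V$ is a Markov chain with transition probabilities proportional to $P(v,v')\omega_i(v')$, for some weights $\omega_i$. These transitions contract total variation by a factor $\vartheta=1-\min P/\max P<1$. The same argument applies to the reversed chain, after increasing $\vartheta$ if necessary.

It follows that $|\mathsf{cov}(V_i,V_j|S_1)|\le C\vartheta^{|i-j|}$. Given $(V,S_1)$, the source is Gaussian with mean $(V+\Delta_0S_1)/(1+t_1\Delta_0)$ and covariance $d_0(t_1)I$. This proves (a).

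For $t_1>0$ we have
$$J_0=-\log p(X)-\log p(S_1|X)+\log p(S_1),$$
and for $t_1=0$ only the first term remains. Expand by the chain rule. Predictive probabilities of $V_i$ are at least $\min P$. Hence truncating the conditioning to the last $m$ observations changes each log predictive density by at most $C\vartheta^m$, uniformly. On a two-sided stationary extension, therefore,
$$J_0=\sum_{i=1}^n\iota_i+O(1).$$
Here $\iota_i$ is stationary, has all moments, and depends only on times up to $i$. It is within $C\vartheta^m$ of a function of the source and noise at the last $m$ times.

Thus $h=\mathbb E\iota_1$, and $J_0/n\to h$ in probability. The same reasoning applies with any $S_k$ in place of $S_1$. The process $X$ is exponentially $\varphi$-mixing. Square-integrable functionals of such a process with exponentially accurate finite-window approximations satisfy the central limit theorem, with variance equal to their variance rate [21, Theorem 21.1]. Apply this to $\mathbb E[\iota_i|X]$.

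To see that the variance is positive, let $F(x)=\mathbb E[J_0|X=x]$. Differentiating the Gaussian mixture densities gives, uniformly,
$$\partial_iF(x)=\frac{x_i}{\Delta_0(1+t_1\Delta_0)}+O(1).$$
Take a smooth bump function $u\ge0$, supported so far to the right that $\partial_iF\ge1$ whenever $u(W_i)>0$. The variable $\sum_i[W_iu(W_i)/\Delta_0-u'(W_i)]$ has mean zero and variance $O(n)$. By integration by parts, its covariance with $F(X)$ is at least $n\mathbb Eu(W_1)$. The Cauchy–Schwarz inequality completes (b).

Finite-window approximations on disjoint windows are independent given $X$. So the conditional covariances of the summands at lag $m$ are $O(\vartheta^m)$ in $L^1$. The ergodic theorem at each lag gives the second limit in (13). Approximating $\mathsf{var}(X_i|S_1)$ by a two-sided window gives the first. ∎

### B. A Gaussian Approximation

Given $x$ and vectors $e_1,\dots,e_K$, write $z=y-tx$ and define
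$$\zeta_j(t,y)=\frac{\Delta_j(|z|^2-nt)-2\langle e_j,z\rangle}{2\sqrt n\,(1+t\Delta_j)},\qquad \Phi_j(t,y)=\frac n2\log\big(2\pi e\,d_j(t)\big)+\sqrt n\,\zeta_j(t,y). \tag{15}$$
For $j\ge1$, put $\zeta^{(n)}_{k,j}=\zeta_j(t_k,S_k)$. For $t_k=t_1$, define $\zeta^{(n)}_{k,0}$ by
$$J_0(t_1,S_k)=nh+\sqrt n\big(G_n(x)+\zeta^{(n)}_{k,0}\big). \tag{16}$$
Let $\hat x(y)=\mathbb E[X|S_1=y]$ and $f(x)=\mathbb E\,\hat x(t_1x+N_1)-x$. By Lemma 3(a), both maps are Lipschitz uniformly in $n$.

**Lemma 4.** Consider deterministic sequences $x,e_1,\dots,e_K$ such that $|x|^2=O(n)$, the limits (13) hold at $X=x$, and
$$\langle e_j,e_k\rangle=n\Delta_{\max(j,k)}+o(n),\qquad \langle e_j,f(x)\rangle=n\Delta_j(t_1\bar D-1)+o(n). \tag{17}$$
The second condition is needed only if $t_1>0$. Then, given $X=x$, the array $\zeta^{(n)}$ converges in law to $\zeta$.

*Proof.* The entries are centered, and direct calculation gives (11) in the limit for $i,j\ge1$. Gaussian integration by parts gives
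$$\mathsf{cov}(J_0(t_1,S_k),\langle e_j,N_l\rangle)=\Gamma_{kl}\langle e_j,f(x)\rangle,\qquad \mathsf{cov}(J_0(t_1,S_k),|N_l|^2)=\Gamma_{kl}^2n\bar D+o(n).$$
These identities and (13) yield (14). As a function of the noise, any fixed linear combination of the entries has gradient $O(1)$ in $L^4$ and Hessian $O(n^{-1/2})$ in operator norm. Apply (F3), or Chebyshev's inequality if the limiting variance is zero. ∎

### C. Proof of Theorems 1 and 2

If $V=0$, put $e_0=x$ in (15). Then $\zeta^{(n)}_{k,0}=\zeta_0(t_k,S_k)$, $\bar D=d_0(t_1)$, and
$$G_n(x)=\frac{|x|^2/\sigma^2-n}{2\sqrt n(1+t_1\sigma^2)}.$$
So Theorem 1 is a special case of Theorem 2. We prove that $P_n^*(L)\to\Psi(L)$. The formula for $\mathcal L(\epsilon)$ then follows from the continuity of $\Psi$.

#### 1) Achievability proof

Split $W$ into independent white Gaussian increments to obtain a chain $V\to U_1\to\dots\to U_K\to X$. In this chain, $e_k=X-U_k\sim\mathcal N(0,\Delta_kI)$ is independent of $U_k$. Put
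$$\rho_k=\frac{|e_k|^2/\Delta_k-n}{2\sqrt n},$$
and define $\rho_0$ in the same way from $X-V$. Direct calculation gives, for $j\ge1$,
$$-\log p(x|U_j,S_k)=\Phi_j(t_k,S_k)+\frac{\sqrt n\,\rho_j}{1+t_k\Delta_j}. \tag{18}$$

Under this law, (17) holds in probability. Its first part is the law of large numbers. For its second part, integrate by parts conditionally on $U_j$:
$$\mathbb E\big(\langle e_j,f(X)\rangle-\Delta_j\operatorname{div}f(X)\big)^2\le\Delta_j\mathbb E|f|^2+\Delta_j^2\,\mathbb E\|\nabla f\|_{\rm F}^2=O(n).$$
By (13), $n^{-1}\operatorname{div}f(X)\to t_1\bar D-1$.

Fix $\eta>0$. Take a bounded interval containing $G$ with probability at least $1-\eta$, and divide it into cells of length $\eta$. To each cell, with right endpoint $\bar g$, we will assign a pair $(a,b)$. The encoder sends a header containing the cell of $G_n(x)$ and $\lceil-\log p(x)\rceil$. For $|x|^2=O(n)$, this takes $O(\log n)$ nats.

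Let $\tilde P_k$ be the law of $U_k$ given $(x,U_{k-1})$, with $U_0$ constant, further conditioned on
$$-\eta\le\rho_k+(1+t_k\Delta_k)b_k\le0. \tag{19}$$
Given $x$ and the preceding variable of the chain, $\rho_k$ is asymptotically Gaussian with mean $\rho_{k-1}\Delta_k/\Delta_{k-1}$ and a fixed positive variance, uniformly for bounded $\rho_{k-1}$. Since $\rho_0$ is tight, each conditioning event (19) has probability bounded away from zero, outside a set of $x$ of probability $\eta$. The encoder gives up on all the exceptional $x$, whose total probability is $O(\eta)+o(1)$.

The selected path has bounded density with respect to the original chain, so (17) still holds in probability. The ratio of the posterior of $U_k$ to its prior is $p(x|U_k)/p(x|U_{k-1})$. By (19), the header determines this ratio up to a factor $e^{O(\eta)\sqrt n}$.

Choose $H_k$ accordingly. For each header value, apply Lemma 1 with $\gamma=n$ and label sizes $M_k'$. By Bayes' rule, (7) is at most
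$$e^{O(\eta)\sqrt n}\sum_{j=1}^k\frac{p(x|U_k,S_k)}{p(x|U_{j-1},S_k)}\cdot\frac1{M_j'\cdots M_k'}. \tag{20}$$
With $C$ a sufficiently large constant, set
$$\log M_1'=nr_1+\sqrt n(\bar g+a_1+b_1+C\eta),$$
$$\log M_k'=nr_k+\sqrt n\big(a_k+b_k-(1-\mu_{k-1})b_{k-1}+C\eta\big)\quad(k\ge2),$$
rounded to whole bits. If $t_j=t_k$, then (16), (18) and (19) show that the $j$th term of (20) tends to zero whenever $\zeta^{(n)}$ satisfies (4).

If $t_j<t_k$, the $j$th term is exponentially small with probability tending to one. Indeed, $d_{i-1}(t)/d_i(t)$ strictly decreases in $t$, which settles $j\ge2$. For $j=1$ we also use
$$h(X|Y_{t_1})-h(X|Y_{t_k})\ge I(X;Y_{t_k}|Y_{t_1},V)=\frac n2\log\frac{d_0(t_1)}{d_0(t_k)}>\frac n2\log\frac{d_1(t_1)}{d_1(t_k)}.$$

Decoder $k$ outputs $(U_k+\Delta_kS_k)/(1+t_k\Delta_k)$. By (18) and (19), its distortion is at most $nD_k$ when $\zeta^{(n)}_{k,k}\le b_k$.

Concatenate the header and the labels. Decoder $k$ needs a prefix of length
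$$nR_k^*+\sqrt n\big(\bar g+c_k(a,b)+O(\eta)\big)$$
nats. Cut the string at the maximum of this length over the header values, padding when needed. The rate constraints hold if $c_k(a,b)\le L_k-\bar g-C'\eta$ for $k\in\mathcal T$, with $C'$ a large constant. For $k\notin\mathcal T$ they hold automatically when $n$ is large.

To choose $(a,b)$, take an $\eta$-optimal pair in (6) for $L-(\bar g+C'\eta+2K\eta)\mathbf 1$, and add $\eta$ to every coordinate. Lemmas 3 and 4 show that the average success probability has limit inferior at least $\Psi(L-O(\eta)\mathbf 1)-O(\eta)$. Fix a realization of the random code that does at least as well, and let $\eta\downarrow0$.

#### 2) Converse proof

Fix a sequence of codes satisfying the rate constraints. Put $t_k^+=t_{k+1}$ if $k<K$ and $t_{k+1}>t_k$. Otherwise put $t_k^+=t_k+1$; in this case $k\in\mathcal T$ by (A2).

For decoder $k$, use Lemma 2 with
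$$(t,t',g,D)=(t_k,t_k^+,g_k,D_k),\qquad\gamma=\log n,\qquad\kappa=n^{3/5}.$$
Write $\Lambda_k$ and $\hat U_k(y)$ for the corresponding quantities. Let $\bar J_k(t)=\mathbb E[J_k(t,Y_t)|X]$. By (F1) and the gradient formula after (8), $\mathbb E\,\mathsf{var}(J_k(t,Y_t)|X)=O(n)$. Hence, with probability $1-o(1)$,
$$|J_k(t,Y_t)-\bar J_k(t)|\le\sqrt n\log n. \tag{21}$$

We use only finitely many instances of Lemma 2 and (21). By Markov's inequality, there are sets $\mathcal X_n$ of probability $1-o(1)$ on which all these instances have conditional failure probability $o(1)$, uniformly in $x$. We may also require on $\mathcal X_n$ that $|x|^2=O(n)$, that $|G_n(x)|\le\log n$, and that (13) holds uniformly.

Fix $\eta>0$ and $x\in\mathcal X_n$ whose conditional success probability is at least $\eta$. The messages are now fixed. Probabilities are conditional on $X=x$, "w.h.p." means with probability $1-o(1)$, and all estimates are uniform in such $x$.

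Let $\nu_k$ be the law of $Y_{t_k}$. The set $\mathcal S_k$ of observations on which decoder $k$ succeeds has $\nu_k(\mathcal S_k)\ge\eta$. An *upper $\delta$-quantile* of a function $F$ on a set $A$ is a number $q$ with
$$\nu_k(A\cap\{F\ge q\})\ge\delta\ge\nu_k(A\cap\{F>q\}).$$
Lower quantiles are defined symmetrically. If $t_k=0$, then $\nu_k$ is a point mass, and the uses of (F1) and (F2) involving it are trivial.

**Step 1: success implies $\Lambda_k\ge-\kappa$.** In this step, $O_*$ stands for $O(\sqrt n\log n)$. With $w=Z_{t'}-Z_t$, expanding the squares gives
$$\ell(g^+,D^+)-\ell(g,D)=-\frac n2\log(1+\tau D)+\frac{D|w|^2+2\langle g-x,w\rangle-\tau|g-x|^2}{2(1+\tau D)}. \tag{22}$$
Define $\delta_k(t)=\frac n2\log(2\pi e\,d_k(t))-\bar J_k(t)$. Since $w$ is independent of $Y_t$, equations (21) and (22) show that w.h.p., on $\mathcal S_k$,
$$\Lambda_k=\delta_k(t_k^+)-\delta_k(t_k)+\frac{\tau\,(nD_k-|g_k-x|^2)}{2(1+\tau D_k)}+O_*. \tag{23}$$
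Likewise, $\ell(g^+,D^+)\le\frac n2\log(2\pi eD^+)+O_*$.

Since $\nu_k(\mathcal S_k)\ge\eta$, some realization satisfies these relations together with Lemma 2(b) and (c). Therefore
$$-O_*\le\delta_k(t_k^+)\le\delta_k(t_k)+O_*. \tag{24}$$
Lemma 2(a) gives $\delta_1(t_1)\le\log M_1-nr_1+O_*$ and, for $k\ge2$,
$$\delta_k(t_k)\le\delta_{k-1}(t_k)+\log M_k-nr_k+O_*.$$
Summing, we obtain for every $k\in\mathcal T$
$$\delta_k(t_k)+\sum_{j<k}[\delta_j(t_j)-\delta_j(t_{j+1})]\le O_*. \tag{25}$$

By (24), each term on the left is at least $-O_*$, so each is also at most $O_*$. It follows that $\delta_k(t_k)-\delta_k(t_k^+)\le O_*$ for every $k$. To see this, use (25) at $K$ when $t_k<t_{k+1}$, and otherwise use (25) at $k$ together with (24).

Now (23) and Lemma 2(c) give, w.h.p. on $\mathcal S_k$,
$$\Lambda_k\ge-\kappa,\qquad |g_k-x|^2=nD_k+o(n). \tag{26}$$

**Step 2: the implied codeword is almost constant.** Apply Lemma 2(e) with $s=t_k$ and $d=\hat U_k(Y_t)-\hat U_k(Y')$. Apply it again with the exchangeable observations $Y_t$ and $Y'$ interchanged. The two vectors $\xi$ differ by $\alpha d$. By (26), w.h.p., if both observations lie in $\mathcal S_k$, then
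$$\alpha|d|^2\le2C\sqrt\kappa\,|d|,$$
so $|d|=O(n^{3/10})$.

These two observations have correlation $\varrho=t_k/t_k^+<1$. To pass to independent observations, let $\omega$ be an independent standard Gaussian vector, and put $F(y)=\langle\hat U_k(y),\omega\rangle$. There is $\epsilon_n\to0$ such that, outside a set of $\omega$ of probability $\epsilon_n$,
$$\Pr\big[Y_t,Y'\in\mathcal S_k,\ |F(Y_t)-F(Y')|>n^{1/3}/2\ \big|\ \omega\big]\le\epsilon_n.$$
Choose $\delta\to0$ with $\delta^{2/(1-\varrho)}>\epsilon_n$. For these $\omega$, (F2) forces the upper and lower $\delta$-quantiles of $F$ on $\mathcal S_k$ to differ by at most $n^{1/3}/2$.

For independent $y,y'\sim\nu_k$, the event that both lie in $\mathcal S_k$ and $|F(y)-F(y')|>n^{1/3}/2$ therefore has probability at most $4\delta+\epsilon_n$. Every vector $v$ satisfies $\Pr[|\langle v,\omega\rangle|\ge|v|/2]\ge1/2$. Hence
$$\Pr\big[y,y'\in\mathcal S_k,\ |\hat U_k(y)-\hat U_k(y')|>n^{1/3}\big]=o(1).$$
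By Fubini's theorem and $\nu_k(\mathcal S_k)\ge\eta$, there is a vector $u_k$ such that $|\hat U_k-u_k|\le n^{1/3}$ w.h.p. on $\mathcal S_k$.

Set $e_k=x-u_k$, and use these vectors in (15). Remove a set of measure $o(1)$ from $\mathcal S_k$ to obtain a set $\mathcal G_k$ on which the following all hold: the last bound, the second part of (26), the first inequality of Lemma 2(b), and the conclusion of Lemma 2(d). On $\mathcal G_k$, with the error measured in norm,
$$g_k(y)-x=\frac{\Delta_kz-e_k}{1+t_k\Delta_k}+O(n^{1/3})=\nabla_y\Phi_k(t_k,y)+O(n^{1/3}). \tag{27}$$

**Step 3: the vectors $e_k$ satisfy (17).** Choose $y\in\mathcal G_k$ with $|z|^2=nt_k+o(n)$ and $|\langle e_k,z\rangle|\le|e_k|\log n$. Then (26) and (27) give $|e_k|^2=n\Delta_k+o(n)$.

Consider Lemma 2(e) for decoder $l$, and write $Y'=sx+Z'$. For $Y_t\in\mathcal G_l$, equation (10) gives
$$\xi=\alpha e_l+\xi_0+O(n^{1/3}),\qquad \xi_0=Z_{t'}-\beta Z_t-\beta'Z'.$$
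The vector $\xi_0$ is centered, white and Gaussian.

For $k<l$, take $s=t_k$ and $d=\hat U_l(Y_t)-\hat U_k(Y')$. By (F2), the event $\{Y_t\in\mathcal G_l,\,Y'\in\mathcal G_k\}$ has probability bounded away from zero. On this event, $d=e_k-e_l+O(n^{1/3})$. Also $\langle\xi_0,e_k-e_l\rangle=o(n)$ w.h.p. So Lemma 2(e) yields $\langle e_l,e_k-e_l\rangle=o(n)$, which is the first part of (17).

For the second part, suppose that $t_1>0$. Take $s=t_1$ and $d=\hat x(Y')-\hat U_l(Y_t)$. On $\mathcal G_l$,
$$d=(\hat x(Y')-x)+e_l+O(n^{1/3}).$$
In the Gaussian model of (10), the residual is uncorrelated with $Y'$. This says that the covariance of $\xi_0$ and $Z'$ is $-\alpha\Delta_lt_1$ per coordinate. Integration by parts, (13) and (F1) now give, w.h.p.,
$$\langle\xi_0,\hat x(Y')-x\rangle=-\alpha\Delta_lt_1n\bar D+o(n),\qquad \langle e_l,\hat x(Y')-x\rangle=\langle e_l,f(x)\rangle+o(n).$$
Both variances are $O(n)$ because $\hat x$ is Lipschitz. Lemma 2(e) gives $\langle\xi,d\rangle=o(n)$, that is,
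$$\langle e_l,f(x)\rangle+n\Delta_l-n\Delta_lt_1\bar D=o(n).$$
This is the second part of (17).

**Step 4: the margins do not depend on the noise.** Define functions $\theta$ and $b$ by
$$J_k(t_k,y)=\Phi_k(t_k,y)+\sqrt n\,\theta(y),\qquad \ell(g_k(y),D_k)=\Phi_k(t_k,y)-\sqrt n\,b(y). \tag{28}$$
The Hessian of $\Phi_k(t_k,\cdot)$ is $D_kI$. So Lemma 2(d) and (27) give, for $y\in\mathcal G_k$ and all $v$,
$$\sqrt n\,[\theta(y+v)-\theta(y)]\ge-C(n^{1/3}|v|+|v|^2+\log n).$$

Let $\theta_k$ be an upper $1/n$-quantile of $\theta$ on $\mathcal G_k$. By (F1), w.h.p. $Y_{t_k}$ lies within $O(\sqrt{\log n})$ of $\mathcal G_k\cap\{\theta\ge\theta_k\}$. Consequently, whether or not the decoder succeeds,
$$\theta(Y_{t_k})\ge\theta_k-o(1)\quad\text{w.h.p.} \tag{29}$$
Remove a further set of measure $o(1)$ from $\mathcal G_k$, so that $\theta=\theta_k+o(1)$ on it.

Let $b_k$ be an upper $1/n$-quantile of $b$ on $\mathcal G_k$, and let $\mathcal A_k=\mathcal G_k\cap\{b\ge b_k\}$. Lemma 2(b), at any point of $\mathcal A_k$, gives
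$$\theta_k+b_k\le o(1). \tag{30}$$
By (28), success is equivalent to $\zeta_k(t_k,y)\le b(y)$. Hence w.h.p., on $\mathcal S_k$,
$$\zeta_k(t_k,y)\le b_k,\qquad J_k(t_k,y)\le\Phi_k(t_k,y)+\sqrt n\,(\theta_k+o(1)). \tag{31}$$

**Step 5: passing to the next decoder.** We claim that, for $k<K$, w.h.p.,
$$J_k(t_{k+1},Y_{t_{k+1}})\ge\Phi_k(t_{k+1},Y_{t_{k+1}})+\sqrt n\,(\theta_k+\mu_kb_k-o(1)). \tag{32}$$
If $t_{k+1}=t_k$, this is (29).

Otherwise $t'=t_{k+1}$ and $\mu_k=\tau D_k/(1+\tau D_k)$. By (27), the event
$$\mathcal B=\big\{Y_t\in\mathcal G_k,\ |\langle g_k-x-\nabla\Phi_k(t,Y_t),w\rangle|>n^{2/5}\big\}$$
has probability at most $2\exp(-cn^{2/15})$. In (22), substitute
$$|g_k-x|^2=D_k\big[n+2\sqrt n\,(\zeta_k(t,Y_t)-b(Y_t))\big]$$
and replace $\langle g_k-x,w\rangle$ by $\langle\nabla\Phi_k,w\rangle$. For $Y_t\in\mathcal G_k$, outside $\mathcal B$, this gives
$$\ell(g^+,D^+)-\ell(g,D)=\Phi_k(t',Y_{t'})-\Phi_k(t,Y_t)+\sqrt n\,\mu_kb(Y_t)+O(n^{2/5}).$$
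Therefore, on $\{Y_t\in\mathcal A_k\}\setminus\mathcal B$,
$$\Lambda_k\ge\Phi_k(t',Y_{t'})-J_k(t',Y_{t'})+\sqrt n\,(\theta_k+\mu_kb_k-o(1)). \tag{33}$$

Let $\varrho=\sqrt{t/t'}$ and $C>2/(1-\varrho)$. The set of $y'$ with $\Pr[Y_t\in\mathcal A_k|Y_{t'}=y']<n^{-C}$ has probability less than $1/n$. Otherwise (F2), applied to this set and $\mathcal A_k$, would give a contradiction.

So w.h.p. the event on which (33) holds has probability at least $n^{-C}/2$ given $Y_{t'}$. The right side of (33) depends only on $Y_{t'}$, while $\mathbb E[e^{\Lambda_k}|Y_{t'}]\le n$ w.h.p. by Lemma 2(c). That right side is therefore at most $O(\log n)$ w.h.p., which proves (32).

**Step 6: conclusion.** Each of (31), (32) and Lemma 2(a) involves only one observation. They therefore remain valid with $S_k$ in place of $Y_{t_k}$, whatever $\Gamma$ is. Put $\lambda_k=(\log M_k-nr_k)/\sqrt n$ and
$$a_1=\lambda_1+\theta_1-G_n(x),\qquad a_k=\lambda_k+\theta_k-\theta_{k-1}-\mu_{k-1}b_{k-1}\quad(k\ge2).$$

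Let $j\le k$ with $t_j=t_k$. By Lemma 2(a), w.h.p.,
$$J_{j-1}(t_k,S_k)-J_k(t_k,S_k)\le\log(M_j\cdots M_k)+\log n.$$
Bound the first term below by (32), or use (16) if $j=1$. On success, bound $J_k$ above by (31). Since $\mu_i=0$ for $j\le i<k$, success implies, w.h.p.,
$$\zeta^{(n)}_{k,j-1}-\zeta^{(n)}_{k,k}\le a_j+\dots+a_k+o(1),\qquad \zeta^{(n)}_{k,k}\le b_k.$$
For $k\in\mathcal T$, the rate constraint and (30) give
$$c_k(a,b)=\sum_{j\le k}\lambda_j+\theta_k+b_k-G_n(x)\le L_k-G_n(x)+o(1).$$

By Step 3 and Lemma 4, the Prokhorov distance between $\zeta^{(n)}$ and $\zeta$ tends to zero uniformly. Adding $\eta$ to every threshold raises each $c_k$ by at most $2K\eta$. So, for large $n$,
$$\Pr[\text{success}|X=x]\le\psi\big(L-G_n(x)\mathbf 1+3K\eta\mathbf 1\big)+\eta.$$
This also holds trivially when the left side is less than $\eta$, so it holds on all of $\mathcal X_n$.

Along $\mathbf 1$, the monotone function $\psi$ has countably many discontinuities, and $G$ has a density. Averaging and using Lemma 3(b), we obtain
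$$\limsup_nP_n^*(L)\le\Psi(L+3K\eta\mathbf 1)+\eta.$$
Let $\eta\downarrow0$. ∎

### D. Proof of Corollary 1

The proof applies to both classes of sources. Let $\Sigma$ be the maximum of the bracket in (12). If $\Sigma=0$, then $\psi(u\mathbf 1)=1\{u\ge0\}$ and the claim is immediate. Otherwise we show that
$$Q(u/\Sigma)\le1-\psi(u\mathbf 1)\le2K^2Q(u/\Sigma). \tag{34}$$

For the lower bound, consider a feasible pair with $\Pr[\mathcal E(a,b)]>0$, and an index $k$ attaining $\Sigma$. Thresholds of variables with zero variance must be nonnegative. Since $c_k(a,b)\le u$, some nondegenerate variable has threshold at most $u/\Sigma$ times its standard deviation. It exceeds this threshold with probability at least $Q(u/\Sigma)$.

The upper bound is trivial for $u<0$. For $u\ge0$, the choice $a_j=u\sigma_{A,j}/\Sigma$, $b_j=u\sigma_{B,j}/\Sigma$ is feasible. Event (4) follows from the inequalities $\zeta_{k,k}\le b_k$ and $\zeta_{k,j-1}-\zeta_{k,j}\le a_j$, for $j\le k$ with $t_j=t_k$. There are at most $2K^2$ of these, and each fails with probability at most $Q(u/\Sigma)$.

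Finally, replace $u$ by $u-G$ in (34), and use $\mathbb EQ((u-G)/\Sigma)=Q(u/\sqrt{\mathsf V})$. ∎

### E. Proof of Theorem 3

Put $\Delta_{K+1}=0$. The array (11) can be realized as
$$\zeta_{k,j}=\frac{\Delta_jE_{k,0}+\sum_{i=j+1}^{K+1}E_{k,i}}{1+t_k\Delta_j}.$$
Here the centered Gaussian vectors $(E_{k,i})_k$ are independent over $i$. Their covariance is $\Gamma_{kl}^2/2$ for $i=0$ and $\Gamma_{kl}(\Delta_{i-1}-\Delta_i)$ for $i\ge1$.

Hence $\zeta_{k,k-1}-\zeta_{k,k}$ equals $A_k=E_{k,k}/(1+t_k\Delta_{k-1})$ plus a Gaussian remainder with standard deviation $O(1/K)$. With probability $1-o(1)$, all remainders are at most $(\log K)/K$ in absolute value. The $A_k$ are independent, and their standard deviations $\sigma_k$ are uniformly of order $K^{-1/2}$. Moreover,
$$\sum_k\sigma_k=(\mathcal I+o(1))\sqrt K,\qquad\sum_k\mu_k=O(1).$$
Decoders with equal $t_k$ have the same noise, so in (4) only the conditions with $j=k$ matter.

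For the upper bound, take $a_k=\sigma_k\sqrt{2\log K}+(\log K)/K$ and $b_k=\log K$. A union bound gives $\Pr[\mathcal E(a,b)]\to1$. Every $c_k(a,b)$ is at most $(\mathcal I+o(1))\sqrt{2K\log K}$.

For the lower bound, fix $\eta\in(0,1)$ and suppose that $\Pr[\mathcal E(a,b)]\ge\eta$. Then $b_k\ge-O(1)$ and $a_k\ge-O(K^{-1/2})$ for all $k$, and
$$\prod_k\Pr[A_k\le a_k+(\log K)/K]\ge\eta/2.$$
For large $K$, each index with $a_k\le(1-\eta)\sigma_k\sqrt{2\log K}$ contributes a factor of at most $1-K^{-(1-\eta)}$. There are therefore only $O(K^{1-\eta})$ such indices, and
$$c_K(a,b)\ge(1-\eta-o(1))\,\mathcal I\sqrt{2K\log K}.$$
Since $\eta$ is arbitrary and $\mathsf{var}(G)\le1/2$, the result follows from Theorem 1. ∎
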